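\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\Hh}{\mathsf{H}}

\begin{document}
\title{Redundancy versus Load Balancing: The Minimum Heavy-Traffic Delay of Multi-Stage Parallel Networks without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data stream that crosses $h$ stages of $k$ parallel first-in first-out servers can be thinned, replicated, coded, resequenced, or recoded along the way. Delay bounds are known for several such designs. We determine the smallest mean in-order delay of any design that works without feedback from the servers. We assume renewal arrivals of bounded variance and independent light-tailed service times with mean one and variance $\sigma^2>0$. At utilization $1-\gamma$, the minimum is asymptotic to $\frac{\sigma^2}{2\gamma}(h+\ln\min\{k,1/\gamma\})$ as $k\to\infty$ and $\gamma\to0$, uniformly in $h$. The lower bound covers all zero-error codes and all payload-independent schedules. The upper bound is attained by a scheme that lets late packets catch up on a few lightly loaded servers. In this regime, a suitably paced $(k,l)$ fork-join system is optimal for one stage. If the stream is joined after every stage, however, the sum in the formula becomes a product.
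\end{abstract}

\section{Introduction}
Parallel paths increase the capacity of a network at the price of synchronization: data that has to be delivered in order waits for the slowest path. Two remedies compete for the same spare capacity. Load balancing uses it to keep all queues short. Redundancy uses it to send coded packets, so that the longest queues can be ignored. A network of several stages adds a third choice, namely where to restore the order of the stream.

The performance of particular designs has been studied extensively. The delay of a fork-join system with $k$ servers and light-tailed service grows with $\ln k$~\cite{bms,rpc}. Resequencing after parallel queues is analyzed in~\cite{xiatse}. Coding against queueing delay goes back to dispersity routing~\cite{maxemchuk}, and it recurs as transport coding~\cite{krouk} and in distributed storage~\cite{jls}.

Optimality results are fewer. Those of~\cite{sks,zubeldia,bedin} concern one stage with a prescribed form of replication or block coding, and a dispatcher that observes the servers, possibly after a delay. Information-theoretic rate-delay trade-offs for multi-path transmission are derived in~\cite{walsh}. There the statistics of the packet delays are given. In a queueing network they result from the load and the schedule that the code imposes.

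Our starting point is the work of Fidler and Jiang~\cite{fj}. They compare thinning with $(k,l)$ fork-join systems, in which any $l$ of $k$ tasks complete a job and the others are not canceled, and they find that either can give the better bound. For $h$ fork-join stages they prove an end-to-end delay bound in $\mathcal{O}(h\ln(hk))$. Fidler, Walker, and Jiang~\cite{fwj} improve this to $\mathcal{O}(h\ln k)$ for independent stages. These designs share one property: no sender learns the state of the queues that it feeds. It is natural to ask what the best design with this property achieves. We are not aware of an earlier answer, even for one stage.

We answer the question for many servers in heavy traffic, with renewal arrivals of bounded variance and independent and identically distributed (iid) light-tailed service times. Let the utilization be $1-\gamma$. In units of the mean delay of one server with periodic input, the minimum mean delay is asymptotically
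\[
h+\ln\min\{k,1/\gamma\}.
\]
We also determine the minimum under the two restrictions that the familiar designs obey. A join after every stage turns the sum into a product. Giving up redundancy replaces $\min\{k,1/\gamma\}$ by $k$, which we prove for $\ln k\le\gamma^{-1/5}$.

The lower bound cannot follow packets through the network, since relays may recode them. It applies Little's law to entropy instead, and compares independent replays of one stage under the same input. The matching scheme pays for synchronization only once, to first order, by routing packets according to their age.

Sec.~\ref{sec:model} defines the model and states the results. Sec.~\ref{sec:lower} develops the lower bound and Sec.~\ref{sec:upper} the optimal schemes. Sec.~\ref{sec:concl} concludes, and the appendix contains the two main proofs.

\section{Multi-Stage Parallel Networks}
\label{sec:model}
\subsection{System Model}
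The network has nodes $0,\dots,h$. Node $0$ is the source and node $h$ the destination. Stage $j\in[1,h]$ leads from node $j-1$ to node $j$. It consists of $k$ parallel, lossless, work-conserving, first-in first-out (fifo) servers, which are initially empty. A packet that has been sent to a server cannot be withdrawn. The service times of all packets at all servers are iid copies of $S\ge0$, where
\[
\E[S]=1,\qquad \mathsf{Var}[S]=\sigma^2>0,\qquad \E[e^{\theta S}]<\infty\ \text{ for some }\theta>0 .
\]
The exponential moment is needed only for the upper bounds.

Job $n\ge1$ arrives at the source at time $A(n)$, where $A(0)=0$. The inter-arrival times are iid and independent of the service times. They have mean $1/(1-\gamma)$, with $\gamma\in(0,1)$, and variance at most $\sigma_A^2$. A packet carries one symbol of a finite alphabet $\mathbb{F}$, and job $n$ consists of the $k$ symbols $X(k(n-1)+1),\dots,X(kn)$. These symbols are iid uniform and independent of all times. Without redundancy, the average utilization is thus $1-\gamma$.

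Let $\mathcal{F}_j$ be the $\sigma$-field generated by all arrival times, all service times of stages $1,\dots,j$, and any independent auxiliary randomness.

\begin{definition}
\label{def:scheme}
A \emph{scheme} chooses $\mathbb{F}$ with $|\mathbb{F}|\ge2$. For each server of each stage $j$, it specifies the times at which node $j-1$ sends packets to it, finitely many in each bounded interval. For each packet, it specifies a function that computes its symbol from the symbols that have reached node $j-1$ by the sending time. These times and functions are $\mathcal{F}_{j-1}$-measurable.
\end{definition}

The last condition expresses the absence of feedback. It also says that the payload is not encoded in the timing, as it is in~\cite{av}. Headers are free. The definition permits nonlinear codes with unlimited memory, time-varying routing and pacing, and even advance knowledge of the upstream timing. The schemes that we construct are causal.

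For fixed times, let $N_j(t)$ be the largest $m$ such that $X(1),\dots,X(m)$ are determined by the symbols that have reached node $j$ by time $t$. Job $n$ departs at $D(n)=\inf\{t:N_h(t)\ge kn\}$ and has sojourn time $T(n)=D(n)-A(n)$. The mean delay of a scheme is
\[
\overline T=\limsup_{n\to\infty}\frac1n\sum_{\nu=1}^n\E[T(\nu)] .
\]

\begin{definition}
A scheme \emph{joins at every stage} if all symbols that a node $j$ sends at time $t$ are functions of $X(1),\dots,X(N_j(t))$. It is \emph{non-redundant} if each packet is a constant filler or a copy of a source symbol, and each source symbol is sent at most once per stage.
\end{definition}

Fork-join networks, and thinning with resequencing after each stage, have both properties. Networks of $(k,l)$ fork-join stages have the first. In our terms, they encode blocks of $l$ symbols into $k$ packets with a maximum distance separable (MDS) code.

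\subsection{The Minimum Delay}
We write
\[
\tau=\frac{\sigma^2}{2\gamma},\qquad \Lambda=\ln\min\{k,1/\gamma\} .
\]
Here $\tau$ is the heavy-traffic mean delay of one server with periodic input. The law of $S$ and the constant $\sigma_A$ are fixed. We use $o(1)$ for terms that vanish as $\Lambda\to\infty$, that is, as $k\to\infty$ and $\gamma\to0$ at any relative speed. All such terms are uniform in $h\ge1$ and in the inter-arrival law.

\begin{theorem}
\label{th:main}
In the above model, the infimum of $\overline T$ over all schemes is
\[
(1+o(1))\,\tau\,(h+\Lambda) .
\]
\end{theorem}

\begin{theorem}
\label{th:classes}
In the above model, the infimum of $\overline T$ over the schemes that join at every stage is $(1+o(1))\,\tau h\Lambda$. If $\ln k\le\gamma^{-1/5}$, the infimum over the non-redundant schemes is $(1+o(1))\,\tau(h+\ln k)$, and the infimum over the schemes with both properties is $(1+o(1))\,\tau h\ln k$.
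\end{theorem}

The lower bounds follow from Th.~\ref{th:lower} and the upper bounds from Th.~\ref{th:upper} below.

The two theorems separate the roles of redundancy and load balancing. If the spare capacity $\gamma k$ amounts to at most one server, no code improves on the best non-redundant scheme to first order. Beyond that point, coding stops the growth of the delay with $k$. The reduction from a product to a sum needs no redundancy, but it cannot be had if the stream is put in order after each stage.

\paragraph*{Exponential Servers}
Here $\tau=1/(2\gamma)$. For $k\sim1/\gamma$ and $h\sim\ln k$, the best scheme that joins at every stage has a delay asymptotic to $(\ln k)^2/(2\gamma)$. The overall minimum is asymptotic to $(\ln k)/\gamma$.

\section{Lower Bounds for Arbitrary Codes}
\label{sec:lower}
We measure entropy $\Hh$ in symbols. It is taken over the payload with all times fixed, so an entropy is a random variable that depends on the times. Let $O_j(t)$ be the joint entropy of the packets sent into stage $j$ by time $t$. Let $I_j(t)$ be that of the packets delivered by this stage by time $t$, and put $I_0=N_0$. Then
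\[
N_h(t)\le N_j(t)\le I_j(t)\le O_j(t)\le I_{j-1}(t) .
\]
For a non-negative process $Q$, define the average per server
\[
\langle Q\rangle=\liminf_{t\to\infty}\frac1{kt}\int_0^t\E[Q(s)]\,\mathrm{d}s ,
\]
which is superadditive in $Q$. At least $(N_0(s)-N_h(s))/k$ jobs are present at time $s$. Hence
\[
\frac1k\int_0^t\E[N_0(s)-N_h(s)]\,\mathrm{d}s\le\sum_{n\le t}\E[T(n)]+t\sum_{n>t}\Pp[A(n)\le n].
\]
The last term vanishes as $t\to\infty$ by Chernoff's bound, since $\E[A(1)]>1$. This gives Little's law in the form
\begin{equation}
\overline T\ge\langle N_0-N_h\rangle .
\label{eq:little}
\end{equation}

\begin{theorem}
\label{th:lower}
For every scheme with $\overline T<\infty$ and every stage $j$,
\begin{align}
\langle O_j-I_j\rangle&\ge(1-o(1))\,\tau, \label{eq:transit}\\
\langle O_j-N_j\rangle&\ge(1-o(1))\,\tau\Lambda, \label{eq:sync}
\end{align}
uniformly over schemes and stages. For non-redundant schemes, \eqref{eq:sync} holds with $\ln k$ in place of $\Lambda$. A finite variance of $S$ suffices for these bounds.
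\end{theorem}

Thus every stage holds a certain amount of information in transit, and $\Lambda$ times as much has entered the stage without being decodable in order at its end. Since
\begin{equation}
N_0-N_h\ge\sum_{i=1}^{j-1}(O_i-I_i)+(O_j-N_j)\qquad\text{for all }j\in[1,h],
\label{eq:telescope}
\end{equation}
the choice $j=h$ and \eqref{eq:little} give $\overline T\ge(1-o(1))\tau(h-1+\Lambda)$. If the scheme joins at every stage, then $O_j\le N_{j-1}$. In that case $N_0-N_h\ge\sum_j(O_j-N_j)$, and so $\overline T\ge(1-o(1))\tau h\Lambda$. The same holds with $\ln k$ for non-redundant schemes. This proves all lower bounds of Th.~\ref{th:main} and Th.~\ref{th:classes}.

Th.~\ref{th:lower} is proved in the appendix. The code enters only through the following lemma, whose chain-rule argument is the one behind Han's inequality~\cite{han}.

\begin{lemma}
\label{lem:entropy}
Let $Y_\pi$, $\pi\in\mathcal{K}$, be finitely many $\mathbb{F}$-valued random variables. Let $\mathcal{Z}\subseteq\mathcal{K}$ and $R=|\mathcal{Z}|-\Hh(Y_{\mathcal{Z}}\mid Y_{\mathcal{K}\setminus\mathcal{Z}})$.
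\begin{enumerate}
\item[(i)] If $\mathcal{U}\subseteq\mathcal{Z}$, then $\Hh(Y_{\mathcal{K}})-\Hh(Y_{\mathcal{K}\setminus\mathcal{U}})\ge|\mathcal{U}|-R$.
\item[(ii)] If $\mathcal{U}_1,\dots,\mathcal{U}_q\subseteq\mathcal{Z}$ and $X$ is a function of $Y_{\mathcal{K}\setminus\mathcal{U}_c}$ for each $c$, then
\[
\Hh(Y_{\mathcal{K}})-\Hh(X)\ge|\mathcal{U}_1\cup\dots\cup\mathcal{U}_q|-qR .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\Hh(Y_{\mathcal{K}\setminus\mathcal{U}})\le\Hh(Y_{\mathcal{K}\setminus\mathcal{Z}})+|\mathcal{Z}|-|\mathcal{U}|$. For (ii), shrink the sets so that they are disjoint and have the same union. This preserves the hypothesis. By the chain rule, and since conditioning reduces entropy,
\[
\Hh(Y_{\mathcal{K}})-\Hh(X)=\Hh(Y_{\mathcal{K}}\mid X)\ge\sum_c\Hh(Y_{\mathcal{U}_c}\mid Y_{\mathcal{K}\setminus\mathcal{U}_c},X).
\]
In each term $X$ can be omitted, and (i) applies.
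\end{proof}

To see how the lemma is used, note that a sender without feedback sends the same packets whatever the service times of the stage are. A server lags by about $\tau\ln(1/p)$ with probability $p$. In a multiple of $1/p$ independent replays of the stage, nearly every server therefore lags that far at least once. If the redundant fraction of the packets is much smaller than $p$, part (ii) shows that a prefix which is decodable in all replays lags almost as far. That fraction is at most $\gamma$ on average. We also need $kp\gg1$, so that a typical replay has lagging servers. The two conditions together produce $\min\{k,1/\gamma\}$.

\section{Optimal Schemes}
\label{sec:upper}
We use two bounds of Kingman for the recursion $W(n)=[W(n-1)+\zeta(n)]^+$ with $W(0)=0$ and iid $\zeta(n)$. If $\E[\zeta]<0$, then $\E[W(n)]\le\mathsf{Var}[\zeta]/(2|\E[\zeta]|)$~\cite{kingman62}. If $\theta>0$ and $\E[e^{\theta\zeta}]\le1$, then $\Pp[W(n)>x]\le e^{-\theta x}$~\cite{kingman64}. As in~\cite{fj}, we write
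\[
\rho_S(\theta)=\frac1\theta\ln\E[e^{\theta S}]=1+\frac{\sigma^2\theta}{2}+\mathcal{O}(\theta^2).
\]

Fix $\delta\in(0,1/10)$ and put $\kappa=\delta\gamma$. The constants in $\mathcal{O}(\delta)$ are absolute. Other constants, and the threshold beyond which $\Lambda$ counts as large, may depend on $\delta$, $\sigma_A$, and the law of $S$.

Our schemes act at the \emph{ticks} $n=1,2,\dots$, which occur at times $nF$. At tick $n$, the source moves up to $B_s$ waiting symbols, oldest first, into \emph{frame} $n$, and pads the frame to $B_s$ symbols. We will always have
\begin{equation}
B_s\ge(1-\gamma+\kappa)kF .
\label{eq:rate}
\end{equation}
The last symbol of job $n$ is framed by time $\max_{\nu\le n}\{A(\nu)+(n-\nu+1)kF/B_s\}+2F$. By \eqref{eq:rate}, the mean inter-arrival time exceeds $kF/B_s$ by at least $\kappa$. For $\gamma\le1/2$, Kingman's first bound shows that the mean framing delay is at most
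\begin{equation}
\frac{\sigma_A^2}{2\kappa}+2+2F ,
\label{eq:framing}
\end{equation}
which is $o(\tau\Lambda)$ if $F=\mathcal{O}(\tau)$. The timing of the frames in the network is independent of the arrivals. It therefore suffices to bound, uniformly in $n$, the mean time from tick $n$ until frames $1,\dots,n$ are decoded at the destination.

\subsection{A Single $(k,l)$ Fork-Join Stage}
\begin{corollary}
\label{cor:kl}
Let $h=1$, $l=k-\lfloor\delta\gamma k\rfloor$, and $F=1/(1-\gamma+2\kappa)$. Consider the $(k,l)$ fork-join system that encodes one frame of $B_s=l$ symbols per tick. For large $\Lambda$, its mean delay is within a factor $1+\mathcal{O}(\delta)$ of the minimum over all schemes.
\end{corollary}
\begin{proof}
Condition \eqref{eq:rate} holds, and $\theta=(1-3\delta)/\tau$ satisfies $\rho_S(\theta)\le F$. A packet thus stays longer than $x$ with probability at most $\E[e^{\theta S}]e^{-\theta x}\le2e^{-\theta x}$. By fifo order, a frame and all its predecessors are decoded within time $x$ unless at least $k-l+1\ge\max\{1,\delta\gamma k\}$ of its packets stay longer. By Markov's inequality, this has probability at most $(2/\delta)e^{\Lambda-\theta x}$. Integration gives a mean of at most $(\Lambda+\ln(2/\delta)+1)/\theta$. Add \eqref{eq:framing} and compare with the lower bound of Sec.~\ref{sec:lower}.
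\end{proof}

\subsection{Express Servers}
For several stages, it is tempting to omit the intermediate joins and change nothing else. The following heuristic suggests that this is not enough. If a packet met independent exponential delays of mean $\tau$, its total delay would be Erlang distributed. For $h=\Lambda$, the level exceeded with probability $e^{-\Lambda}$ is then about $3.15\,\tau\Lambda$, whereas the target is $2\tau\Lambda$. A packet that has been unlucky once has to be protected afterwards.

Favoring late packets is the idea of FIFO+ scheduling~\cite{csz}. Our servers have no priorities, but a relay can make some of them fast by loading them slightly less. Very late packets are rare, so this costs little capacity. We set
\[
b=\lceil\delta\tau\rceil,\qquad F=\frac{b}{1-\gamma+6\kappa},\qquad k_e=\Bigl\lceil\frac{k}{\Lambda^2}\Bigr\rceil,\qquad b_e=b-\lceil\Lambda^{3/2}\rceil .
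\]
In each stage, $k_e$ \emph{express} servers receive a batch of $b_e$ packets per tick. The other, \emph{regular} servers receive $b$ packets. The total is $B=kb-k_e(b-b_e)$. Frames are encoded by an MDS code of length $B_c$ and dimension $B_s$, where
\[
B_c=\lfloor(1-\kappa)^2B\rfloor,\qquad r=\lfloor\kappa kb\rfloor,\qquad B_s=B_c-r .
\]
A Reed-Solomon code over a field with at least $B_c$ elements will do. We have $k_e(b-b_e)=\mathcal{O}(k/\sqrt\Lambda)$ and $\kappa kb\ge\delta^2\sigma^2k/2$. For large $\Lambda$, this gives $B\ge(1-\kappa)kb$ and $B_s\ge(1-5\kappa)kb$, which implies \eqref{eq:rate}.

The stages are grouped into \emph{segments} of $g_0$ consecutive stages, the last of which may be shorter. The nodes follow three rules.
\begin{enumerate}
\item \emph{Release.} Let $c(n)$ be the tick at which frame $n$ becomes available at the first node of a segment, and let
\begin{equation}
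a(n)=\max_{\nu\in[1,n]}\{c(\nu)+(1-\kappa)(n-\nu)\} .
\label{eq:release}
\end{equation}
At tick $\lceil a(n)\rceil$, the node puts the $B_c$ coded packets of the frame into its buffer. At the source, $c(n)=a(n)=n$.
\item \emph{Forwarding.} At each tick, each sending node takes the $B$ packets with the smallest frame numbers from its buffer, in increasing order of these numbers. If it has fewer, it appends fillers, which the next node discards. It deals the first $k_eb_e$ packets in round robin order to the express servers, and the others in round robin order to the regular servers.
\item \emph{Decoding.} Interior nodes of a segment only buffer and forward. The last node decodes a frame at the first tick at which it holds $B_s$ of its packets.
\end{enumerate}
In the \emph{non-redundant variant} we assume $\ln k\le\gamma^{-1/5}$, take $r=0$ and the identity code, and let $\Lambda$ stand for $\ln k$ throughout.

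\begin{theorem}
\label{th:upper}
In both variants, for large $\Lambda$, all $h\ge1$, and $1\le g_0\le\lceil\Lambda^2\rceil$, the scheme has
\[
\overline T\le(1+\mathcal{O}(\delta))\,\tau\,\bigl(h+\lceil h/g_0\rceil\Lambda\bigr) .
\]
\end{theorem}

The proof is in the appendix. For $g_0=\lceil\Lambda^2\rceil$, the last factor is at most $h+\Lambda+h/\Lambda$. For $g_0=1$, the scheme joins at every stage and the factor is $h(\Lambda+1)$. Since $\delta$ is arbitrary, this gives all upper bounds of Th.~\ref{th:main} and Th.~\ref{th:classes}.

\subsection{Heterogeneous Stages}
The same arguments apply to stages that differ in their variability.

\begin{corollary}
\label{cor:hetero}
Let each stage take its service time law from a fixed finite family of laws with mean one, positive variance, and an exponential moment. Let stage $j$ have variance $\sigma_j^2$, and put $\tau_j=\sigma_j^2/(2\gamma)$. The infimum of $\overline T$ over all schemes is
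\[
(1+o(1))\max_{j\in[1,h]}\{\tau_1+\dots+\tau_{j-1}+\Lambda\tau_j\} .
\]
\end{corollary}

The proof concludes the appendix. The result shows that the order of the stages matters, because later stages can make up for the synchronization delay of earlier ones. Suppose that $h\sim\Lambda$ and that one stage has $\tau_j=2\tau$ while all others have $\tau$. The minimum is asymptotic to $2\tau\Lambda$ if this stage comes first, and to $3\tau\Lambda$ if it comes last.

\section{Conclusions}
\label{sec:concl}
For many parallel servers in heavy traffic with iid light-tailed service, we found the minimum mean in-order delay without feedback, including its constant. Each stage costs $\tau$, and synchronization costs $\tau\ln\min\{k,1/\gamma\}$ once. For one stage, no code beats $(k,l)$ fork-join to first order. For many stages, a join after each stage loses an unbounded factor, which routing by age recovers. The results are asymptotic in the logarithmic parameter $\Lambda$, and we make no claim about their accuracy for small systems. They do not determine the minimum for bounded $k$, at a fixed load, or for dependent or heavy-tailed service times.

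\section{Appendix}
Auxiliary notation is local to each of the two main proofs.

\subsection{Proof of Th.~\ref{th:lower}}
Fix a stage $j$ and a truncation level $K$. Conditioning on $\mathcal{F}_{j-1}$ fixes the sending times and encoding functions of the stage and leaves its service times iid. For a non-redundant scheme, we disregard all fillers. This is permissible because they carry no entropy and can only delay the other packets.

We take a horizon $t_0$ and put $t_1=t_0-t_0^{2/3}$. The terms $o(t_0)$ and $o_{t_0}(1)$ refer to $t_0\to\infty$ with everything else fixed. This limit is taken first.

\paragraph*{Counted Packets}
Consider server $i$, with sending times $a(m)$, service times $S(m)$, and waiting times $W(m)$. With unit service times, packet $m$ would start service at
\[
\bar a(m)=\max_{\nu\le m}\{a(\nu)+m-\nu\} .
\]
Call it \emph{counted} if $\bar a(m)\le t_0$. The $\bar a(m)$ are at least one apart, so the number $m_i$ of counted packets is at most $t_0+1$. For the same reason, only $o(t_0)$ counted packets are sent after $t_1-2K$.

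Let $\Omega$ be the event that $|\sum_{m\le u}(S(m)-1)|\le t_0^{2/3}/2$ for all $u\le t_0+1$ at all $k$ servers. By Kolmogorov's inequality, its conditional probability is $1-o_{t_0}(1)$. On $\Omega$, the first uncounted packet of each server starts service after $t_1$. Hence only counted packets are delivered by $t_1$.

Let $\mathcal{K}$ be the set of counted packets and $Y_{\mathcal{K}}$ their symbols. Since $D(n)$ is nondecreasing, it is at most the average of the next $\lceil\eta n\rceil$ departure times, for any $\eta>0$. With $\overline T<\infty$, this gives $\E[D(n)]\le(1+\eta)n/(1-\gamma)+\mathcal{O}(1)$. Hence $\E[T(n)]/n\to0$, and $N_h(t)/t\to k(1-\gamma)$ in probability. On $\Omega$ we have $|\mathcal{K}|\ge\Hh(Y_{\mathcal{K}})\ge N_h(t_1)$. With $R=|\mathcal{K}|-\Hh(Y_{\mathcal{K}})$, it follows that
\begin{equation}
\E|\mathcal{K}|\ge(1-\gamma)kt_0-o(t_0),\qquad \E[R]\le\gamma kt_0+o(t_0) .
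\label{eq:budget}
\end{equation}
For a non-redundant scheme, $R=0$.

Let $\mathcal{K}(t)$ be the set of counted packets sent by time $t$. Let $\mathcal{Z}(t)=\mathcal{K}(t)\setminus\mathcal{K}(t-2K)$, and let $\mathcal{U}(t)$ be the set of packets of $\mathcal{Z}(t)$ that are not delivered by $t$. Let $R(t)$ be the quantity of Lem.~\ref{lem:entropy} for $\mathcal{Z}(t)\subseteq\mathcal{K}(t)$. It is the increment over $(t-2K,t]$ of the function $|\mathcal{K}(\cdot)|-\Hh(Y_{\mathcal{K}(\cdot)})$, which is nondecreasing from $0$ to $R$. Therefore
\begin{equation}
\int R(t)\,\mathrm{d}t=2KR .
\label{eq:Rint}
\end{equation}

\paragraph*{Arbitrary Schedules}
That regular arrivals minimize the mean delay is classical~\cite{hajek}. We need a version that survives truncation and applies to quantiles. Put
\[
V(m)=\bar a(m)-a(m),\qquad V_K(m)=\min\{V(m),K\},\qquad J(m)=\bar a(m)-m+1 .
\]
The sequence $J$ is nondecreasing, and $0\le J(m)\le t_0+1-m_i$ for $m\le m_i$. For $0\le u<m$, let $\tilde S_m(u)=\sum_{\nu=m-u}^{m-1}(S(\nu)-1)$. By fifo order,
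\begin{equation}
W(m)\ge\tilde S_m(u)+u-a(m)+a(m-u)=\tilde S_m(u)-J(m)+J(m-u)+V(m)-V(m-u).
\label{eq:lindley}
\end{equation}
For $0\le x\le K$, define the $\mathcal{F}_{j-1}$-measurable number
\[
y_m(u,x)=x\,\mathbf{1}\{V(m-u)\le K\}-J(m)+J(m-u)+V_K(m)-V_K(m-u)\le2K .
\]
Then
\begin{equation}
\tilde S_m(u)\ge x\quad\Longrightarrow\quad W(m)\ge y_m(u,x) .
\label{eq:implication}
\end{equation}
Indeed, this follows from \eqref{eq:lindley} if $V(m-u)\le K$, and otherwise $y_m(u,x)\le0$.

Let $m_i^*$ be the number of counted packets with $V(m)>K$, and let $f=\E[\sum_im_i^*]/(kt_0)$. Fix an integer $U$. For $u\le U$, the differences in $y_m$ telescope, so that
\[
\sum_{U<m\le m_i}y_m(u,x)\ge x(m_i-m_i^*)-u(t_0+1-m_i)-2UK .
\]
With \eqref{eq:budget} we obtain, uniformly in $u\le U$ and $x\in[0,K]$,
\begin{equation}
\frac1{kt_0}\E\Bigl[\sum_i\sum_{U<m\le m_i}y_m(u,x)\Bigr]\ge x(1-\gamma-f)-\gamma u-o_{t_0}(1) .
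\label{eq:ysum}
\end{equation}

\paragraph*{Information in Transit}
Let $\beta_1$ and $\beta_2$ be the values of $\frac1{kt_0}\int_0^{t_0}\E[Q(t)]\,\mathrm{d}t$ for $Q=O_j-I_j$ and $Q=O_j-N_j$, respectively. Note that $\beta_1\le\beta_2$. On $\Omega$ and for $t\le t_1$, Lem.~\ref{lem:entropy}(i) gives $O_j(t)-I_j(t)\ge|\mathcal{U}(t)|-R(t)$. A counted packet belongs to $\mathcal{U}(t)$ for a time of at least $\min\{W,2K\}$. The complement of $\Omega$ and the packets sent after $t_1-2K$ contribute $o(t_0)$ to the expected total of these times. With \eqref{eq:budget} and \eqref{eq:Rint},
\begin{equation}
\beta_1\ge\frac1{kt_0}\E\Bigl[\sum_i\sum_{m\le m_i}\min\{W(m),2K\}\Bigr]-2K\gamma-o_{t_0}(1) .
\label{eq:beta1}
\end{equation}

There is a constant $c_0>0$ with $\Pp[\tilde S_m(u)\ge0]\ge c_0$ for all $u$, because these probabilities are positive and tend to $1/2$. If $V(m)>K$, then $u-a(m)+a(m-u)>K$ for some $u$ that is determined by the schedule. By \eqref{eq:lindley}, $W(m)>K$ then has conditional probability at least $c_0$. So \eqref{eq:beta1} implies
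\begin{equation}
f\le(\beta_1/K+2\gamma)/c_0+o_{t_0}(1) .
\label{eq:f}
\end{equation}

To prove \eqref{eq:transit}, take $K=\tau^{3/2}$ and $U=\lfloor C/\gamma^2\rfloor$ with a constant $C$. We need only consider horizons with $\beta_1\le\tau$. For these, $f\le o(1)+o_{t_0}(1)$ by \eqref{eq:f}. For $m>U$, let $u_m$ be the first maximizer of $\tilde S_m(u)-\gamma u$ over $u\in[0,U]$, and let $x_m=\min\{\tilde S_m(u_m),K\}\ge0$. Given $\mathcal{F}_{j-1}$, all pairs $(u_m,x_m)$ have the law of one fixed pair $(u^*,x^*)$. We apply \eqref{eq:implication} and integrate \eqref{eq:ysum} against this law. Then \eqref{eq:beta1} yields
\[
\beta_1\ge\E[x^*-\gamma u^*]-(\gamma+f)\E[x^*]-2K\gamma-o_{t_0}(1) .
\]
By Doob's inequality, $\max_{u\le U}|\tilde S_m(u)|$ has second moment at most $4\sigma^2U=\mathcal{O}(\tau^2)$. Hence $\E[x^*]=\mathcal{O}(\tau)$, and the truncation at $K$ changes this mean by $\mathcal{O}(\tau^2/K)=o(\tau)$. Consequently,
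\[
\beta_1\ge\E\Bigl[\max_{u\le U}\{\tilde S_m(u)-\gamma u\}\Bigr]-o(\tau)-o_{t_0}(1) .
\]
By Donsker's theorem, $\gamma$ times this maximum converges in law to the supremum over $[0,C]$ of a Brownian motion with variance $\sigma^2$ and drift $-1$. As $C\to\infty$, the mean of this supremum increases to $\sigma^2/2=\gamma\tau$. Fatou's lemma now gives \eqref{eq:transit}.

\paragraph*{Lagging Servers}
To prove \eqref{eq:sync}, fix $\delta\in(0,1/4)$ and put
\[
K=\tau\Lambda^2,\qquad p=e^{-(1-\delta)\Lambda},\qquad q=\lceil(2/p)\ln(1/\delta)\rceil .
\]
For a non-redundant scheme, read $\ln k$ for $\Lambda$. We need only consider horizons with $\beta_2\le\tau\Lambda$. For these, \eqref{eq:f} again gives $f\le o(1)+o_{t_0}(1)$.

Choose $C$ so large that a standard normal variable exceeds $2\sqrt C/\sigma$ with probability greater than $e^{-2(1+\delta)C/\sigma^2}$. Let $u_0=\lceil C/\gamma^2\rceil$. For small $\gamma$, the central limit theorem gives
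\[
\Pp[\tilde S_m(u_0)\ge2\gamma u_0]\ge e^{-(1+\delta)\gamma u_0/\tau}.
\]
Let $u=U$ be the largest multiple of $u_0$ with $\gamma u\le(1-2\delta)\tau\Lambda$, and let $x=2\gamma u\le K$. Multiplying over $u/u_0$ independent blocks, we get
\begin{equation}
\Pp[\tilde S_m(u)\ge x]\ge p,\qquad\text{where}\quad \gamma u=(1-2\delta-o(1))\tau\Lambda .
\label{eq:moderate}
\end{equation}

Call a counted packet $m>u$ \emph{exposed} at time $t$ if $a(m)\le t<a(m)+y_m(u,x)$. Exposed packets belong to $\mathcal{Z}(t)$. Their number $Z(t)$ is $\mathcal{F}_{j-1}$-measurable, and \eqref{eq:ysum} gives
\begin{equation}
\frac1{kt_0}\int_0^{t_1}\E[Z(t)]\,\mathrm{d}t\ge(1-2\delta-o(1))\tau\Lambda-o_{t_0}(1) .
\label{eq:exposed}
\end{equation}

\paragraph*{Replays}
Fix $t\le t_1$. Until \eqref{eq:pointwise}, all probabilities are conditional on $\mathcal{F}_{j-1}$. For a server $i$ that has exposed packets, let $E_i$ be the event that the first of them is not delivered by $t$. On $E_i$, all of them belong to $\mathcal{U}(t)$. The events $E_i$ are independent, and $p_i=\Pp[E_i]\ge p$ by \eqref{eq:implication} and \eqref{eq:moderate}.

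Let $n^*$ be the largest integer for which $E=\{N_j(t)\ge n^*\}\cap\Omega$ has probability at least $\delta$. For large $t_0$, it exists, and its maximality implies
\begin{equation}
\Pp[N_j(t)\le n^*]\ge1-2\delta .
\label{eq:quantile}
\end{equation}
Call server $i$ \emph{exceptional} if $\Pp[E_i\mid E]<p/2$. The variables $(\mathbf{1}_{E_i}-p_i)/\sqrt{p_i(1-p_i)}$ of the exceptional servers are orthonormal. The inner product of each with $\mathbf{1}_E$ has square at least $\Pp[E]^2p/4$. By Bessel's inequality, there are at most $4/(\delta p)$ exceptional servers.

The packets of $\mathcal{Z}(t)$ that one server delivers by $t$ are all served within a period of length $2K$. By the elementary renewal theorem, their mean number is at most $4K$ for large $K$. Given $E$, it is at most $4K/\delta$.

Now draw $q$ independent realizations of the service times from $\Pp[\,\cdot\mid E]$, with undelivered sets $\mathcal{U}_1,\dots,\mathcal{U}_q\subseteq\mathcal{Z}(t)$. For a server that is not exceptional, $E_i$ occurs in at least one of them with probability at least $1-e^{-qp/2}\ge1-\delta$. For the exceptional servers, we use the first realization only. Hence
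\[
\E|\mathcal{U}_1\cup\dots\cup\mathcal{U}_q|\ge(1-\delta)Z(t)-\frac{16K}{\delta^2p} .
\]
Choose realizations for which the union is at least this large. All of them lie in $E$, so $(X(1),\dots,X(n^*))$ is a function of $Y_{\mathcal{K}(t)\setminus\mathcal{U}_c}$ for each $c$. Lem.~\ref{lem:entropy}(ii) then bounds the non-negative quantity $\Hh(Y_{\mathcal{K}(t)})-n^*$ from below. Since $O_j(t)\ge\Hh(Y_{\mathcal{K}(t)})$ and $O_j(t)\ge N_j(t)$, we obtain with \eqref{eq:quantile} that
\begin{equation}
\E[O_j(t)-N_j(t)\mid\mathcal{F}_{j-1}]\ge(1-2\delta)\Bigl((1-\delta)Z(t)-\frac{16K}{\delta^2p}-qR(t)\Bigr) .
\label{eq:pointwise}
\end{equation}

Integrate over $[0,t_1]$, take expectations, and divide by $kt_0$. By \eqref{eq:budget} and \eqref{eq:Rint}, the two negative terms contribute at most $16K/(\delta^2pk)$ and $2Kq\gamma+o_{t_0}(1)$. Both $K/(pk)$ and $Kq\gamma$ are $\mathcal{O}(\tau\Lambda^2e^{-\delta\Lambda})$, since $1/k$ and $\gamma$ are at most $e^{-\Lambda}$. For a non-redundant scheme, the second term is absent, and only $1/k\le e^{-\Lambda}$ is used. With \eqref{eq:exposed}, we arrive at
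\[
\langle O_j-N_j\rangle\ge\bigl((1-\delta)(1-2\delta)^2-o(1)\bigr)\tau\Lambda .
\]
As $\delta$ is arbitrary, \eqref{eq:sync} follows. \hfill$\blacksquare$

\subsection{Proof of Th.~\ref{th:upper}}
Let $\Lambda$ be large and put $\ell=\ln k$. In both variants, $\Lambda\le\ell$ and $\Lambda^5=\mathcal{O}(b)$.

\paragraph*{Batch Delays}
Every server receives a batch of fixed size at every tick. Its workload therefore depends only on its own service times. Let $W(v)$ be its workload just before tick $v+1$, with $W(v)=0$ for $v\le0$, and let $w(v)=1+\lceil W(v)/F\rceil$. The batch of tick $v$ and all earlier batches are delivered by tick $v+w(v)$.

An \emph{epoch} is a set of $n_0=\lfloor b/\Lambda^3\rfloor$ consecutive ticks. Note that $\kappa n_0$ is of order $\Lambda^{-3}$. Put
\[
\vartheta=\delta(1-7\delta),\qquad G(y)=\min\{1,e^{-\vartheta(y-2)}\} .
\]

\begin{lemma}
\label{lem:batch}
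For every server, epoch $\mathcal{I}$, and integer $y\ge0$, we have $\Pp[\max_{v\in\mathcal{I}}w(v)>y]\le G(y)$. For an express server, also $\Pp[\max_{v\in\mathcal{I}}w(v)>2]\le2e^{-2\Lambda}$.
\end{lemma}
\begin{proof}
Let $b'\in\{b,b_e\}$ be the batch size. Suppose that $0<\theta\le2\Lambda/b$ and $b'\rho_S(\theta)\le F$. Let $v_0$ be the tick before $\mathcal{I}$, and let $M$ be the largest absolute value of the centered partial sums of the service times of the batches in $\mathcal{I}$. Since $b'\le F$, we have $\max_{\mathcal{I}}W\le W(v_0)+2M$, and the two terms are independent.

With $\theta'=(n_0b)^{-1/2}$, Doob's inequality gives $\Pp[M>x]\le Ce^{-\theta'x}$ for a constant $C$. Since $\theta/\theta'\le2/\sqrt\Lambda$, it follows that $\E[e^{2\theta M}]\le1+2C\theta/(\theta'-2\theta)\le e^{\vartheta}$. By Kingman's second bound,
\[
\Pp\bigl[\max\nolimits_{\mathcal{I}}W>x\bigr]\le e^{\vartheta-\theta x}.
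\]
For $y\ge1$, the event $w>y$ means $W>(y-1)F$, and $F\ge b$. The first claim follows with $\theta=\vartheta/b\le(1-7\delta)/\tau$, because then $\rho_S(\theta)\le1+(1-7\delta)\gamma+\mathcal{O}(\gamma^2)\le F/b$. The second follows with $\theta=2\Lambda/b$, because then $b_e\rho_S(\theta)\le b_e+\mathcal{O}(\Lambda)\le b$.
\end{proof}

Let $\xi$ be an integer random variable with $\Pp[\xi>y]=G(y)$. Then $\E[\xi]\le3+1/\vartheta$. Define
\[
d=\lceil1/\vartheta\rceil+4,\qquad z=\lceil\delta\Lambda\rceil,\qquad w^*=\lceil(1+\delta)\Lambda/\vartheta\rceil+2 .
\]
Since $\E[\xi]<d$, there is $\alpha>0$, depending only on $\delta$, with
\begin{equation}
\E[e^{\alpha(\xi-d)}]\le1 .
\label{eq:alpha}
\end{equation}

\paragraph*{One Segment}
Consider a segment of $g\le\lceil\Lambda^2\rceil$ stages, and number its nodes $0,\dots,g$. Let $a(n)$ be as in \eqref{eq:release}, and let $c'(n)$ be the tick at which node $g$ decodes frame $n$. Put
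\[
L=gd+z+w^*,\qquad \theta_0=\ell^{-5},\qquad m_0=\lceil\ell^6/\kappa\rceil .
\]

\begin{lemma}
\label{lem:segment}
For every integer $t$, there is a random variable $Z(t)$ that depends only on the service times of the segment, satisfies $\E[e^{\theta_0Z(t)}]\le e^{\theta_0(L+1)}$, and has the following property. Whenever $\lceil a(n)\rceil+1=t$, all frames $\nu\in(n-m_0,n]$ satisfy
\begin{equation}
c'(\nu)+(1-\kappa)(n-\nu)\le a(n)+2+Z(t) .
\label{eq:segment}
\end{equation}
\end{lemma}
\begin{proof}
Fix a frame $\nu$, and let $s_\nu=\lceil a(\nu)\rceil+1$. Let $s\in[t-2m_0,t]$ be an integer with $s\ge s_\nu$. Call the packets of frames $1,\dots,\nu$ \emph{old}. Let $q_j(v)$ be the number of old packets that have not entered the buffer of node $j$ by tick $v$. For $j<g$, let $u_j(v)$ be the number that node $j$ has not sent by tick $v$, including those that have not reached it. For $v\le0$, both equal the total number of old packets.

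Old packets have priority, so $u_j(v)=\max\{q_j(v),u_j(v-1)-B\}$. Hence
\begin{equation}
u_j(v)=\max_{v'\le v}\{q_j(v')-B(v-v')\} .
\label{eq:priority}
\end{equation}
In particular, a $B$-Lipschitz function that bounds $q_j$ up to some tick also bounds $u_j$ up to that tick. Consecutive values of $a$ differ by at least $1-\kappa$, and $B_c\le(1-\kappa)^2B$. Therefore
\begin{equation}
q_0(v)\le u_0(v)\le(1-\kappa)B[s-v]^+ .
\label{eq:input}
\end{equation}

\emph{Step 1: a coarse bound.} This step uses the sample path method of~\cite{cbl,fj}, which gives up a little rate at each stage. Let $Y=g\lceil\ell^2\rceil$ and $\iota=\kappa/(2g)$. For an integer $y\ge1$, put $x=y\lceil\ell^2\rceil$. Let $\mathcal{C}_y$ be the event that, at all servers of the segment,
\[
w(v)\le x-1+\iota[t-2m_0-v]^+\qquad\text{for all }v\le t+yY .
\]
The ticks in $[t-2m_0,t+yY]$ are covered by $y\ell^{\mathcal{O}(1)}$ epochs. Over the earlier epochs, the threshold grows by $\iota n_0$ per epoch, which is at least of order $\Lambda^{-5}$. Lem.~\ref{lem:batch} and a geometric sum give
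\begin{equation}
\Pp[\mathcal{C}_y^c]\le yk\,\ell^{\mathcal{O}(1)}e^{-\vartheta y\ell^2}\le k^{-y} .
\label{eq:Cy}
\end{equation}

Assume $\mathcal{C}_y$, and put $t_j=s+jx$. Suppose that $u_j(v)\le\beta[t_j-v]^+$ for all $v$. For $v<t_{j+1}$, let $v'=t_j-\lceil(t_{j+1}-1-v)/(1-\iota)\rceil$. At every server,
\[
v'+w(v')\le v'+x-1+\iota(t_j-v')\le v .
\]
Hence $q_{j+1}(v)\le u_j(v')\le\beta(t_{j+1}-v)/(1-\iota)$. Also $q_{j+1}(t_{j+1}-1)\le u_j(t_j)=0$. We start from \eqref{eq:input} and note that $(1-\kappa)/(1-\iota)^g\le1-\kappa/2$. All slopes thus stay below $B$, so \eqref{eq:priority} transfers each bound from $q_{j+1}$ to $u_{j+1}$. By induction,
\begin{equation}
q_j(v)\le(1-\kappa/2)B[s+yY-v]^+\quad\text{for all }j\le g,\qquad\text{and}\qquad c'(\nu)\le s+yY .
\label{eq:coarse}
\end{equation}

\emph{Step 2: few packets are late.} Cover the ticks in $[t-3m_0,t+L]$ by $\ell^{\mathcal{O}(1)}$ epochs. Consider a stage, one of these epochs $\mathcal{I}$, and one of the two classes of servers, of size $k'$. Let $Q_y$ be the number of servers in the class that have $w(v-y)>y$ for some $v\in\mathcal{I}$. It is binomial with mean at most $k'G(y)$. Hence $\E[[Q_y-k'G(y)]^+]\le\sqrt{kG(y)}$.

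Let $\mathcal{D}$ be the event that, for every stage and every epoch of the cover, the sum of $[Q_y-k'G(y)]^+$ over both classes and all $y\ge0$ is at most $k^{3/4}$. By Markov's inequality, $\Pp[\mathcal{D}^c]\le\ell^{\mathcal{O}(1)}k^{-1/4}$.

Let $v\in[t-3m_0,t+L]$. Suppose that node $j$ sends $m$ old packets to a class at tick $v-y$. By round robin, each server of the class receives at most $\min\{b,m/k'+1\}$ of them. The number of these packets that are not delivered by tick $v$ is therefore at most
\[
(m+k')G(y)+b[Q_y-k'G(y)]^+ .
\]
The values of $m$ for the two classes add up to $u_j(v-y-1)-u_j(v-y)$. With $\Delta=kd+bk^{3/4}$, summation gives, on $\mathcal{D}$,
\begin{equation}
q_{j+1}(v)\le u_j(v)+\sum_{y\ge0}\bigl(u_j(v-y-1)-u_j(v-y)\bigr)G(y)+\Delta=\E_\xi[u_j(v-\xi)]+\Delta ,
\label{eq:convolution}
\end{equation}
where $\E_\xi$ averages over $\xi$ only.

Define $\varphi(v)=B(1/\alpha-v)$ for $v\le0$ and $\varphi(v)=Be^{-\alpha v}/\alpha$ for $v\ge0$. This function is decreasing and $B$-Lipschitz. It is also a concave increasing function of $e^{-\alpha v}$. By Jensen's inequality and \eqref{eq:alpha},
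\begin{equation}
\E_\xi[\varphi(v-\xi)]\le\varphi(v-d) .
\label{eq:jensen}
\end{equation}
We claim that, on $\mathcal{C}_1\cap\mathcal{D}$,
\begin{equation}
u_j(v)\le\varphi(v-s-jd)+j\Delta\qquad\text{for all }j<g\text{ and }v\le t+L .
\label{eq:wave}
\end{equation}
For $j=0$, this follows from \eqref{eq:input}. In the induction step, it suffices by \eqref{eq:priority} to prove the bound for $q_{j+1}$. For $v\ge t-3m_0$, use \eqref{eq:convolution} and \eqref{eq:jensen}. For smaller $v$, we have $s-v>m_0\ge2Y/\kappa$. Then \eqref{eq:coarse} gives $q_{j+1}(v)\le B(s-v)\le\varphi(v-s-(j+1)d)$. This proves \eqref{eq:wave}.

We have $g\Delta/(kb)=\mathcal{O}(\Lambda^2/b+\Lambda^2k^{-1/4})=\mathcal{O}(\Lambda^{-3})$ and $k_eb_e\ge kb/(2\Lambda^2)$. Hence
\begin{equation}
u_j(s+jd+z)\le Be^{-\alpha z}/\alpha+g\Delta\le k_eb_e .
\label{eq:fit}
\end{equation}
At every tick after $s+jd+z$, node $j$ therefore sends all old packets in its buffer, and it sends them to express servers.

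\emph{Step 3: late packets fall no further behind.} Call a batch \emph{bad} if it has $w>w^*$ at a regular server, or $w>2$ at an express server. For an epoch of the cover, let $\Xi$ be the number of servers of the segment that have a bad batch in it. This is a sum of independent indicators, and $\E[\Xi]\le gke^{-(1+\delta)\Lambda}$ by Lem.~\ref{lem:batch}. Let $\mathcal{E}$ be the event that $\Xi\le\chi$ for all epochs of the cover. Here $\chi=\kappa k/(L+2)$ in the coded variant and $\chi=0$ in the non-redundant variant. There are three cases.
\begin{itemize}
\item In the non-redundant variant, $\Pp[\Xi>0]\le gk^{-\delta}$.
\item In the coded variant with $k\le\gamma^{-3}$, we have $\Lambda\ge\ell/3$. As $\Xi$ is an integer,
\[
\Pp[\Xi>\chi]\le\frac{\E[\Xi]}{\max\{1,\chi\}}\le\frac{g(L+2)}{\delta}e^{-\delta\Lambda}\le\ell^{\mathcal{O}(1)}k^{-\delta/3}.
\]
\item In the coded variant with $k>\gamma^{-3}$, we have $e^{-\Lambda}=\gamma$, and so $\E[\Xi]\le\chi/2$. Chebyshev's inequality gives $\Pp[\Xi>\chi]\le2/\chi\le\ell^{\mathcal{O}(1)}k^{-2/3}$.
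\end{itemize}
Altogether, the event $\mathcal{G}=\mathcal{C}_1\cap\mathcal{D}\cap\mathcal{E}$ satisfies $\Pp[\mathcal{G}^c]\le\ell^{\mathcal{O}(1)}k^{-\delta/3}$.

Assume $\mathcal{G}$ and $s=s_\nu$. The packets of frame $\nu$ are released at tick $s-1$. The bad batches of the $L+2$ ticks in $[s-1,s+L]$ contain at most $\lfloor(L+2)\chi b\rfloor=r$ packets. We claim that every other packet of frame $\nu$ reaches node $j$ by tick
\begin{equation}
s+jd+z+w^* .
\label{eq:deadline}
\end{equation}
This is clear for $j=0$. Suppose that it holds for some $j<g$. If node $j$ sends the packet by tick $s+jd+z$, the packet arrives at most $w^*$ ticks later. Otherwise, by \eqref{eq:fit}, node $j$ sends it to an express server no later than at tick \eqref{eq:deadline}, and it arrives within $2\le d$ further ticks. In both cases the claim holds for $j+1$. Since the code corrects $r$ erasures,
\begin{equation}
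c'(\nu)\le s_\nu+L\qquad\text{on }\mathcal{G},\text{ if }s_\nu\in[t-2m_0,t].
\label{eq:fine}
\end{equation}

\emph{Step 4: definition of $Z(t)$.} Put $Z(t)=L$ on $\mathcal{G}$. Otherwise put $Z(t)=yY$, where $y$ is the smallest index for which $\mathcal{C}_y$ holds. All these events depend only on $t$ and on the service times of the segment. Since $\theta_0Y\le1$, \eqref{eq:Cy} gives
\[
\E[e^{\theta_0Z(t)}]\le e^{\theta_0L}+e\,\Pp[\mathcal{G}^c]+\sum_{y\ge2}e^yk^{-(y-1)}\le e^{\theta_0L}+\theta_0\le e^{\theta_0(L+1)} .
\]

It remains to verify \eqref{eq:segment}. If $s_\nu\ge t-2m_0$, then $c'(\nu)\le s_\nu+Z(t)$ by \eqref{eq:fine} or \eqref{eq:coarse}, and $s_\nu+(1-\kappa)(n-\nu)\le a(n)+2$. If $s_\nu<t-2m_0$, we use \eqref{eq:coarse} with $s=t-2m_0$ and the smallest admissible $y$. The left side of \eqref{eq:segment} is then at most $a(n)+2+yY-m_0$. This suffices, because $Z(t)=yY$ outside $\mathcal{G}$, while on $\mathcal{G}$ we have $y=1$ and $Y\le m_0$.
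\end{proof}

\paragraph*{Concatenation}
We combine the segments by moment generating functions, as in~\cite{fidler06,fwj}. Let $a'$ be obtained from $c'$ by \eqref{eq:release}. Split the frames $1,\dots,n$ into blocks of length at most $m_0$ that end at the frames $\nu_i=n-im_0\ge1$, for $i\ge0$. By Lem.~\ref{lem:segment},
\[
a'(n)-n\le\max_{i}\bigl\{a(\nu_i)-\nu_i+2+Z(\lceil a(\nu_i)\rceil+1)-\kappa im_0\bigr\} .
\]
The sequence $a$ depends only on earlier segments, so it is independent of $Z(\cdot)$. We bound the maximum of the exponentials by their sum and condition on $a$. This gives
\[
\E[e^{\theta_0(a'(n)-n)}]\le\frac{e^{\theta_0(L+3)}}{1-e^{-\theta_0\kappa m_0}}\sup_\nu\E[e^{\theta_0(a(\nu)-\nu)}]\le e^{\theta_0(L+4)}\sup_\nu\E[e^{\theta_0(a(\nu)-\nu)}] ,
\]
where we used $e^{-\theta_0\kappa m_0}\le1/k$. At the source, $a(n)=n$. By iteration and Jensen's inequality, the sequence $a'$ of the last segment satisfies
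\[
\E[a'(n)-n]\le hd+\lceil h/g_0\rceil(z+w^*+4) .
\]
The destination has decoded frames $1,\dots,n$ by time $Fa'(n)$. Finally, $F=(1+o(1))\delta\tau$, so that
\[
Fd\le(1+\mathcal{O}(\delta))\tau,\qquad F(z+w^*+4)\le(1+\mathcal{O}(\delta))\tau\Lambda .
\]
Adding the framing delay \eqref{eq:framing} completes the proof. \hfill$\blacksquare$

\subsection{Proof of Cor.~\ref{cor:hetero}}
The proof of Th.~\ref{th:lower} uses only the service time law of stage $j$, so the theorem holds with $\tau_j$ in place of $\tau$. The lower bound follows from \eqref{eq:little} and \eqref{eq:telescope}.

For the upper bound, let $\tau$ be the smallest value in the family. Use the scheme of Th.~\ref{th:upper} with this $\tau$ and $g_0=\lceil\Lambda^2\rceil$. Lem.~\ref{lem:batch} holds at stage $j$ with $\vartheta_j=\vartheta\tau/\tau_j$ in place of $\vartheta$. Define $d_j$ and $w_j^*$ accordingly, and choose one $\alpha$ for the whole family. Steps 1 and 2 are unchanged, except that $jd$ becomes $d_1+\dots+d_j$, with the stages numbered within the segment. In Step 3, the same two cases show that a packet which avoids the bad batches reaches node $j\ge1$ by tick $s+L_j$, where
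\[
L_j=z+2j+\max_{i\le j}\{d_1+\dots+d_{i-1}+w_i^*\} .
\]
Hence Lem.~\ref{lem:segment} holds with $L=L_g$, and the concatenation bounds the mean delay of a frame by the sum of $F(L+4)$ over the segments.

In each segment but the last, we use $L\le d_1+\dots+d_g+2g+\mathcal{O}(\Lambda)$. We have $Fd_j\le(1+\mathcal{O}(\delta))\tau_j$ and $F(z+w_j^*+4)\le(1+\mathcal{O}(\delta))\Lambda\tau_j$. With the original numbering of the stages, the sum is thus at most
\[
(1+\mathcal{O}(\delta))\max_j\{\tau_1+\dots+\tau_{j-1}+\Lambda\tau_j\}+\mathcal{O}(\delta)h\tau+\mathcal{O}(h\tau/\Lambda) .
\]
The maximum is at least $(h-1+\Lambda)\tau$. Adding \eqref{eq:framing} and letting $\delta$ be arbitrarily small proves the claim. \hfill$\blacksquare$

\end{document}
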